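# ACTIVE SET METHODS FOR DEGENERATE INVERSE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active set methods for quadratic programs with linear complementarity constraints recognize B-stationary points by the signs of a multiplier vector. This is justified if the active constraints are linearly independent, which in network models they often are not. We present a method which, from any feasible start and without a constraint qualification, terminates at a B-stationary point or detects unboundedness. Under Guignard's qualification, the weakest one that guarantees multipliers for all objectives, its optimality test is a single linear program. In general the test needs at most $4(r+1)^\delta$ linear programs, where $r$ is the number of complementary pairs and $\delta$ counts only the dependencies that involve one chosen side of the pairs. The exponent cannot be reduced to $o(\delta)$ unless the exponential time hypothesis fails. We show that demand estimation with piecewise linear travel times satisfies Guignard's qualification on every network for almost all free-flow times and congestion thresholds. For smooth travel times and almost all free-flow times, a variant has only strongly stationary cluster points, given bounded variables, a feasible start and a sufficiently large penalty parameter.

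**Keywords.** Active Set Method, Degeneracy, Guignard Constraint Qualification, Inverse Complementarity Problem, OD-demand Estimation

## 1 Introduction

Calibrating an equilibrium model means optimizing over its equilibria, and so leads to a program with complementarity constraints. The feasible set of such a program is a union of pieces, and exponentially many of them may meet in one point. A local method is useful only if it can decide cheaply whether any of these pieces admits descent. If none does, the point is called B-stationary.

Scholtes [17] extended the active set method of quadratic programming to quadratic programs with linear complementarity constraints (QPECs). His main result, [17, Proposition 4], gives finite termination if the linear independence constraint qualification (LICQ) holds at all critical points. The later methods of Fukushima and Tseng [8] and of Giallombardo and Ralph [11] also rely on forms of LICQ. The assumption holds after a generic perturbation of all constraints [18]. Such a perturbation, however, destroys the structure of a network model, and we shall see that LICQ can fail in demand estimation for an open set of the natural data.

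Without LICQ, checking local optimality is NP-hard [19], and the literature has responded in two ways. One is to accept a combinatorial search. Fang, Leyffer and Munson [5] enumerate pieces when pivoting cycles, Nurkanović and Leyffer [14] solve mixed-integer subproblems, and Hu, Liu, Zeng and Zhang [13] sample pieces at random. The other is to settle for a weaker kind of stationarity, as in Gfrerer [9] and Benko and Gfrerer [1]. Finite termination without LICQ is therefore not new in itself. Our concern is to obtain B-stationarity at a cost per iteration that remains polynomial far beyond LICQ.

Our method inspects the edges of a relaxed tangent cone instead of the pieces. From a feasible start it terminates on every QPEC. Under Guignard's qualification each iteration needs one equality constrained quadratic program or one linear program, however many dependencies there are. Beyond that, an iteration takes polynomial time whenever a one-sided rank deficiency $\delta$ is bounded. We also show that a generic choice of the lower-level costs alone ensures Guignard's qualification for inverse affine variational inequalities over arbitrary polyhedra. We do not claim a polynomial bound on the number of iterations.

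The optimality theory behind the method is known. That Guignard's qualification is the weakest one for the existence of multipliers is due to Gould and Tolle [12]. Its meaning for complementarity constraints was worked out by Pang and Fukushima [16] and by Flegel and Kanzow [6]. It was observed in experiments in [14] that the root relaxation often suffices. To our knowledge, the complexity bounds, the genericity result for costs, and the convergence theorem below are new.

Section 2 exhibits the degeneracy of demand estimation. Section 3 develops the optimality test, and Section 4 contains the method and the main result. Section 5 treats nonlinear data, and Section 6 returns to demand estimation. Proofs are collected in the appendix.

## 2 Degeneracy in demand estimation: A motivating example

Let $h$ be the vector of path flows in a network, $T$ the origin-destination (OD-) demand, $v$ the arc travel times and $u$ the minimal OD travel times. With the arc-path and OD-path incidence matrices $\Delta$ and $\Lambda$, Wardrop's conditions read[^1]

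$$\min\{h,\ \Delta^\top v-\Lambda^\top u\}=0,\qquad \Lambda h=T,\qquad u\ge0, \tag{1}$$

where $v$ is a given function of the arc flow $\Delta h$. The estimation problem asks for a solution of (1) that is close to observed flows and to a prior demand.

[^1]: Minima of vectors are taken componentwise. For a matrix $M$, we write $M_j$ for its $j$-th row and $M_J$ for the submatrix of rows with indices in $J$.

Suppose that two parallel roads lead from an origin to a junction, from which one arc leads to each of $m\ge2$ destinations. Let $h_j$ and $h'_j$ be the flows to destination $j$ on the two roads. The first road has travel time $\alpha+\sum_i h_i$, the second has constant time $\alpha'>\alpha>0$, and the last arcs have constant times $\alpha_j>0$. Then (1) contains the pairs

$$\min\Big\{h_j,\ \alpha+\sum_i h_i+\alpha_j-u_j\Big\}=0,\qquad \min\{h'_j,\ \alpha'+\alpha_j-u_j\}=0 .$$

The difference of the two time constraints does not depend on $j$. Hence there are $m-1$ linear dependencies wherever both roads are equally fast, whatever the values of $\alpha,\alpha',\alpha_j$. If two destinations use both roads, then no linearly independent working set covers all pairs, and the method of [17] cannot be started.

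Now consider the point with $h_j=(\alpha'-\alpha)/m$ and $h'=0$. In all $m$ pairs of the second kind both members vanish, so $2^m$ pieces meet here. The dependencies involve these pairs, so the partial LICQ of [20] fails as well. Take the objective $\frac12\|T-\hat T\|^2$ with all $\hat T_j$ equal and smaller than $(\alpha'-\alpha)/m$. A direction descends exactly if it lowers the total demand.

A piece that keeps any time constraint of the second road active fixes $\sum_i h_i$, and then the total demand cannot fall. Thus exactly one of the $2^m$ pieces admits descent, and uniform sampling needs $2^m$ draws on average to find it. The test of the next section finds it with one linear program.

## 3 Degenerate inverse complementarity problems

We consider the program

$$\begin{array}{ll}\min & f(z)\\ s.t. & Az\le a,\quad Bz=b,\\ & \min\{Cz-c,\ Dz-d\}=0,\end{array} \tag{2}$$

where $z\in\mathbb R^n$, the matrix $A$ has $p$ rows, and $C,D$ have $r\ge1$ rows. It is a QPEC if $f(z)=q^\top z+\frac12z^\top Qz$ with a symmetric matrix $Q$. We denote the feasible set by $\Omega$. The $N=p+2r$ slacks are collected in

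$$\sigma(z)=(a-Az,\ Cz-c,\ Dz-d),$$

and $M$ is the Jacobian of $\sigma$.

### 3.1 The edge picture

For $z\in\Omega$ let $\mathcal A(z)=\{j\mid\sigma_j(z)=0\}$ be the active set, and let $\mathcal B(z)=\{i\mid C_iz=c_i,\ D_iz=d_i\}$ be the set of biactive pairs. Define

$$\begin{aligned}
\mathcal L(z)&=\{s\mid Bs=0,\ M_{\mathcal A(z)}s=0\},\\
\mathcal K(z)&=\{s\mid Bs=0,\ M_{\mathcal A(z)}s\ge0,\ \ C_is=0\text{ if }D_iz>d_i,\ \ D_is=0\text{ if }C_iz>c_i\},\\
\mathcal T(z)&=\{s\in\mathcal K(z)\mid (C_is)(D_is)=0,\ i\in\mathcal B(z)\}.
\end{aligned}$$

These sets depend on $z$ only through $\mathcal A(z)$, and we omit the argument when it is clear. Near $z$, the set $\Omega$ coincides with $z+\mathcal T(z)$.

The point $z$ is *critical*, *B-stationary* or *strongly stationary* if $\nabla f(z)^\top s\ge0$ on $\mathcal L$, $\mathcal T$ or $\mathcal K$, respectively. By Farkas' lemma, strong stationarity means that a single multiplier vector satisfies the sign conditions for all active inequalities and all biactive pairs. For convex $f$, B-stationary points are local minimizers.

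The set

$$\mathcal P(z)=\Big\{s\in\mathcal K\cap\mathcal L^\perp\ \Big|\ \sum_{j\in\mathcal A}M_js=1\Big\}$$

is a possibly empty polytope, because its recession directions lie in $\mathcal L\cap\mathcal L^\perp$. We call its vertices the *edges* at $z$. The cone $\mathcal K$ is the sum of $\mathcal L$ and the cone generated by the edges. The map $s\mapsto M_{\mathcal A}s$ identifies the edges with the extreme rays of $M_{\mathcal A}\mathcal K$.

An edge $e$ *violates* a pair $i\in\mathcal B$ if $C_ie>0$ and $D_ie>0$. It is *feasible* if it violates no pair. Our first measure of degeneracy is

$$\kappa(z)=\text{the number of pairs that are violated by at least one edge at }z .$$

**Lemma 1** *For $z\in\Omega$, the convex hull of $\mathcal T(z)$ is the sum of $\mathcal L(z)$ and the cone generated by the feasible edges. In particular, $\operatorname{conv}\mathcal T(z)=\mathcal K(z)$ if and only if $\kappa(z)=0$. If $\kappa(z)>0$, then there is a strictly convex quadratic objective for which $z$ is a local minimizer but not strongly stationary.*

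The equation $\operatorname{conv}\mathcal T=\mathcal K$ is Guignard's qualification for (2), written as an ordinary nonlinear program, cf. [6, 16]. By the last assertion, no weaker condition allows a method to certify all local minimizers by one multiplier vector.

Our second measure is computed by Gaussian elimination. Let $\mathcal D=\{i\mid D_iz=d_i\}$, and let $\mathcal L_0$ be the subspace on which $B$ and the active rows of $A$ and $C$ vanish. The *one-sided deficiency* is

$$\delta(z)=|\mathcal D|-\dim D_{\mathcal D}\mathcal L_0 .$$

Dependencies among the rows of $A$, $B$ and $C$ do not contribute to it.

**Lemma 2** *Let $e$ be an edge at $z\in\Omega$. Then $C_ie=0$ for all $i\in\mathcal B(z)$, or $D_ie>0$ for at most $\delta(z)$ indices $i\in\mathcal B(z)$. In particular, $\delta(z)=0$ implies $\kappa(z)=0$.*

Each measure can be small while the other is large. For the constraints $\min\{x,y\}=0$, $\sum x_i=\sum y_i$ with $x,y\in\mathbb R^r$, the origin has $\delta=1$ and $\kappa=r$. For the constraints

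$$\min\{z_i,\ z_0-z_i\}=0,\qquad i=1,\dots,r,$$

the origin has $\delta=r-1$ and $\kappa=0$, since $\mathcal K$ is the cone over a cube. Here each of the $2^r$ pieces is an extreme ray of $\mathcal K$, and each is the only descending piece for some objective. Even under Guignard's qualification, therefore, no proper subcollection of the pieces suffices for all objectives.

### 3.2 An edge test

Given $z\in\Omega$ and a vector $g$, we look for a feasible edge $e$ with $g^\top e<0$. Two procedures are available.

*Branching.* Start with the face $\mathcal P(z)$ itself. At a given face, compute an optimal **vertex** $e$ of the linear program that minimizes $g^\top s$ over the face.

1. If the face is empty or $g^\top e\ge0$, discard the face.
2. Otherwise, if $e$ is feasible, record it.
3. Otherwise choose a pair $i$ violated by $e$, and process the two subfaces given by $C_is=0$ and by $D_is=0$.

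*Listing.* For $S=\mathcal B(z)$ and for every $S\subseteq\mathcal B(z)$ with $|S|\le\delta(z)$, minimize $g^\top s$ over

$$\mathcal P_S=\{s\in\mathcal P(z)\mid C_Ss=0,\ D_{\mathcal B\setminus S}\,s=0\}.$$

Record an optimal vertex whenever the optimal value is negative. For $\delta=0$ this inspects two opposite pieces, as is done in [1].

The *edge test* runs the branching procedure. If that has not finished after $2(r+1)^{\delta(z)}$ linear programs, the test switches to listing. It returns the best recorded edge, if there is one.

**Proposition 3** *If some feasible edge $e$ at $z\in\Omega$ has $g^\top e<0$, then the edge test returns one that minimizes $g^\top e$ among all feasible edges. Otherwise it returns none. It solves at most*

$$4\min\{2^{\kappa(z)},\ (r+1)^{\delta(z)}\}$$

*linear programs, and only one if $\kappa(z)=0$.*

The test does not need to know $\kappa(z)$. The next result shows that this matters, and that the exponent $\delta$ has the right order. Related bounds for the global solution of bilevel programs with few follower variables are given in [2].

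**Proposition 4** *Suppose the data and the point $z\in\Omega$ are rational.*

1. *Deciding whether $\kappa(z)=0$ is coNP-hard, even for $r=1$.*
2. *Unless the exponential time hypothesis fails, there is no computable function $\varphi$ for which B-stationarity of $z$ can be decided in time $\varphi(\delta(z))\cdot(\text{input size})^{o(\delta(z))}$. This holds even for linear objectives.*

## 4 An active set method for degenerate QPECs

The method of [17] checks multiplier signs only for those pairs whose two members both belong to the working set. This needs a correction even under LICQ. Consider the minimization of $\frac12((z_1-1)^2+z_2^2)$ subject to $\min\{z_1,z_2\}=0$, started at the origin with the working set $\{z_1=0\}$. No sign is checked, and that method stops although $(1,0)$ is a feasible descent direction. We avoid this by working with all active constraints.

Let $z^k\in\Omega$ be given.

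1. If $z^k$ is not critical, consider the equality constrained problem of minimizing $f$ over $z^k+\mathcal L(z^k)$.

   (a) If it has a minimizer $\zeta$, set $s=\zeta-z^k$ and $\alpha_{\max}=1$.

   (b) Otherwise choose $s\in\mathcal L(z^k)$ along which $f$ decreases strictly to $-\infty$, and set $\alpha_{\max}=\infty$.

2. If $z^k$ is critical, run the edge test with $g=\nabla f(z^k)$.

   (a) If it returns no edge, stop.

   (b) If it returns an edge $s$, set $\alpha_{\max}=-g^\top s/s^\top Qs$ if $s^\top Qs>0$, and $\alpha_{\max}=\infty$ otherwise.

3. Compute
$$\alpha=\min\Big\{\alpha_{\max},\ \min_{j\notin\mathcal A(z^k),\ M_js<0}\frac{\sigma_j(z^k)}{-M_js}\Big\}.$$
If $\alpha=\infty$, stop and report unboundedness. Otherwise set $z^{k+1}=z^k+\alpha s$.

Steps 1 and 3 are essentially those of [17]. Under LICQ the polytope $\mathcal P(z^k)$ is a simplex, and the values of $g^\top s$ at its vertices are the sign-constrained multipliers. Step 2 then reduces to releasing the constraint with the most negative multiplier.

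The following is our main result.

**Proposition 5** *Suppose the method is started at a feasible point of the QPEC (2). The matrix $Q$ may be indefinite, and no constraint qualification is assumed.*

1. *All iterates are feasible, and every step strictly decreases the objective.*
2. *The method stops after finitely many iterations. It ends with a feasible ray on which $f$ tends to $-\infty$, or with a B-stationary point. The latter is a local minimizer if $Q$ is positive semidefinite.*
3. *Iteration $k$ treats one equality constrained quadratic program or at most $4\min\{2^{\kappa(z^k)},(r+1)^{\delta(z^k)}\}$ linear programs.*
4. *If Guignard's qualification holds at the critical iterates, then every execution of step 2 solves a single linear program, and a final B-stationary point is strongly stationary.*

For rational data, an iteration therefore takes time polynomial in the size of the data and the iterate, provided Guignard's qualification holds or $\delta$ is bounded by a constant.

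### 4.1 How restrictive is Guignard's qualification?

We call the constraints of (2) *separated* if the variables fall into blocks such that each row of $A,B,C,D$ involves only one block, and the rows $C_i$ and $D_i$ involve different blocks for every $i$.

Equilibrium models typically consist of separated constraints together with linking equations $\Phi(z)=\theta$, where $\theta\in\mathbb R^m$ is a vector of cost parameters. We call $\theta$ *regular* if

$$\Phi'(z)\mathcal L(z)=\mathbb R^m\quad\text{for all }z\in\Omega\text{ with }\Phi(z)=\theta. \tag{3}$$

Here $\Omega$ and $\mathcal L$ refer to the constraints without the linking equations. Condition (3) is a nondegeneracy condition of the type introduced in [10], see also [1, Theorem 1].

**Proposition 6**

1. *Fix $A,B,C,D,a,b,c$ and $j\ge1$. The vectors $d$ for which $\delta(z)\ge j$ at some feasible point lie in finitely many affine subspaces of codimension at least $j$.*
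2. *If the constraints are separated, then $\kappa(z)=0$ for all $z\in\Omega$.*
3. *If $\Phi$ is infinitely differentiable, then almost every $\theta$ is regular. If $\Phi$ is affine, then every $\theta$ outside finitely many hyperplanes is regular.*
4. *If $\Phi$ is affine and $\theta$ is regular, then adding the equations $\Phi(z)=\theta$ to (2) does not change $\kappa(z)$ at the points that satisfy them.*

By statement 1 and Lemma 2, a generic choice of $d$ alone gives Guignard's qualification everywhere, however degenerate the other constraints are.

Statements 2 to 4 cover inverse variational inequalities with design variable $x$ and state $y$,

$$(x,y)\in Z,\qquad \Psi(x,y)+E^\top\lambda=\theta,\qquad \min\{\lambda,\ \bar b+Fx-Ey\}=0,$$

where $Z$ is a polyhedron and $\Psi$ is affine. The blocks are $(x,y)$ and $\lambda$. For all lower-level cost vectors $\theta$ outside finitely many hyperplanes, statement 4 of Proposition 5 applies. Neither monotonicity of $\Psi$ nor a rank condition on $E$ is needed.

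## 5 An extension to nonlinear data

We now consider

$$\min f(z)\quad s.t.\quad z\in\Omega,\quad\Phi(z)=\theta, \tag{4}$$

where $\Omega$ is the feasible set of (2), and $f$ and $\Phi$ are continuously differentiable on $\mathbb R^n$. We assume that $\Omega$ is bounded. A feasible point of (4) is B-stationary, or strongly stationary, if $\nabla f(z)^\top s\ge0$ for all $s$ in $\mathcal T(z)$, or in $\mathcal K(z)$, that satisfy $\Phi'(z)s=0$.

Finite termination can no longer be expected, and constraints may become active only in the limit. We therefore also search from nearby smaller faces. This device is related to the $\epsilon$-active sets of [8], the rank reduction of [15] and the thresholds of [13].

Fix $\rho>0$ and define the merit function and its predicted decrease by

$$\begin{aligned}
\psi(z)&=f(z)+\rho\|\Phi(z)-\theta\|_1,\\
\pi(w,s)&=\rho\|\Phi(w)-\theta\|_1-\rho\|\Phi(w)-\theta+\Phi'(w)s\|_1-\nabla f(w)^\top s .
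\end{aligned}$$

If $\Phi'(w)\mathcal L(w)=\mathbb R^m$, let $R(w)$ be the least-norm right inverse of the restriction of $\Phi'(w)$ to $\mathcal L(w)$, and set $J(w)=\mathrm{Id}-R(w)\Phi'(w)$. Then $J(w)s\in s+\mathcal L(w)$ and $\Phi'(w)J(w)s=0$ for all $s$.

Given $z^k\in\Omega$, do the following for each component $t$ of $\sigma(z^k)$.

1. Form the face
$$\mathcal F_t=\{\zeta\mid B\zeta=b,\ \sigma(\zeta)\ge0,\ \sigma_j(\zeta)=0\text{ whenever }\sigma_j(z^k)\le t\}\subseteq\Omega .$$
If it is empty, pass to the next $t$. Otherwise find a point $w\in\mathcal F_t$ nearest to $z^k$ in the maximum norm.

2. Compute up to two directions at $w$.

   (a) Take a maximizer $s$ of $\pi(w,s)$ subject to $w+s\in\mathcal F_t$.

   (b) If $J(w)$ is defined, run the edge test for $\Omega$ at $w$ with $g=J(w)^\top\nabla f(w)$. If it returns $e$, take $s=J(w)e$.

3. For each of these directions with $\pi(w,s)>0$, form the trial point $w+\alpha s$. Here $\alpha$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with
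$$w+\alpha s\in\Omega,\qquad\psi(w+\alpha s)\le\psi(w)-\tfrac12\alpha\,\pi(w,s).$$

Let $z^{k+1}$ minimize $\psi$ among $z^k$ and all trial points.

**Proposition 7** *Suppose $\Omega$ is bounded, $\theta$ is regular, and $z^0\in\Omega$.*

1. *The method is well defined, and every cluster point $z^*$ with $\Phi(z^*)=\theta$ is B-stationary for (4).*
2. *There is a number $\rho_0$, depending only on the problem data, such that all cluster points are feasible for (4) if $\rho>\rho_0$ and $\Phi(z^0)=\theta$.*
3. *If $\kappa=0$ on $\Omega$, then an iteration solves at most $3N$ linear programs, and the feasible cluster points are strongly stationary.*

Without linking equations, (4) is the problem studied in [8]. For bounded feasible sets, Proposition 7 thus replaces the uniform LICQ used there by Guignard's qualification, while the number of linear programs per iteration is linear in the number of constraints.

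## 6 Back to demand estimation

The constraints (1) are separated, with blocks $(h,T)$ and $(v,u)$. They remain so if we add linear *side constraints*, each involving only one of these blocks. Examples are capacities, bounds on demands or travel times, and prescribed trip totals.

The piecewise linear travel times proposed in [17] are

$$v_a=\alpha_a+\beta_a\max\{0,\ \Delta_ah-l_a\},$$

with free-flow times $\alpha_a$, slopes $\beta_a\ge0$ and congestion thresholds $l_a$. We express them by

$$\min\{\xi,\eta\}=0,\qquad v-\operatorname{diag}(\beta)\xi=\alpha,\qquad\Delta h-\xi+\eta=l. \tag{5}$$

Smooth travel times usually have the form

$$v_a=\alpha_a\,\tau_a(\Delta h) \tag{6}$$

with positive, infinitely differentiable functions $\tau_a$. The customary quartic congestion functions are of this kind.

**Proposition 8** *Fix any network, path set and side constraints.*

1. *Fix $\beta$. For all $(\alpha,l)$ outside finitely many hyperplanes, Guignard's qualification holds at every point that satisfies (1), (5) and the side constraints. For every convex quadratic objective and every feasible start, the method of Section 4 then finds a local minimizer or detects unboundedness, using one linear program per optimality test.*
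2. *Fix the functions $\tau_a$, and suppose that (1) and the side constraints define a bounded set. For almost all $\alpha$ in (6), the following holds for every continuously differentiable objective. From a feasible start and with $\rho$ sufficiently large, the method of Section 5 solves at most $3N$ linear programs per iteration, and all its cluster points are feasible and strongly stationary.*

Footnote 3 of [17] points out that arc times, rather than path times, are the natural data to perturb, and that the rank deficiency of $\Delta$ stands in the way. Proposition 8 perturbs only arc data and makes no assumption on $\Delta$.

## 7 Conclusions and extensions

Linear independence is much more than an active set method needs in order to handle complementarity constraints efficiently. A single linear program resolves degeneracy under Guignard's qualification, and inverse equilibrium models over arbitrary polyhedra satisfy this qualification for generic costs. For exceptional data, the effort is governed by the one-sided deficiency.

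Some limits should be kept in mind. The QPEC method requires a feasible start, and we have bounded the work per iteration but not given a polynomial bound on the number of iterations. Stationarity refers to all variables of the program. If these include lower-level multipliers, a local minimizer need not remain one when the multipliers are projected out [4]. Finally, our proof does not compute the threshold $\rho_0$, and an automatic update of the penalty parameter would be a natural next step.

## 8 Appendix: Proofs

**Proof of Lemma 1.** The subspace $\mathcal L$ and the feasible edges lie in the cone $\mathcal T$, which gives one inclusion. Conversely, write $s\in\mathcal T$ as $\ell+\sum_e t_ee$ with $\ell\in\mathcal L$ and edges $e$ whose coefficients $t_e$ are positive. For each $i\in\mathcal B$, one of the rows $C_i,D_i$ vanishes at $s$. That row vanishes on $\mathcal L$ and is nonnegative on all edges, so it vanishes on every edge in the sum. Hence these edges are feasible.

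No edge is, modulo $\mathcal L$, a nonnegative combination of other edges. Therefore $\operatorname{conv}\mathcal T=\mathcal K$ exactly if all edges are feasible.

An infeasible edge $e$ lies outside the polyhedral cone $\operatorname{conv}\mathcal T$. So there is a vector $g$ with $g^\top e<0$ and $g^\top s\ge0$ on $\mathcal T$. The objective $f(\zeta)=g^\top(\zeta-z)+\frac12\|\zeta-z\|^2$ has the stated properties. □

**Proof of Lemma 2.** Let $S=\{i\in\mathcal B\mid D_ie>0\}$ and suppose $|S|>\delta$. The subspace $D_{\mathcal D}\mathcal L_0$ has codimension $\delta$ in $\mathbb R^{\mathcal D}$. Hence there is $\ell\in\mathcal L_0$ such that $D_{\mathcal D}\ell$ is nonzero and supported on $S$.

All active rows other than $D_i$, $i\in S$, vanish at $\ell$, so $e\pm\epsilon\ell\in\mathcal K$ for small $\epsilon>0$. Since $M_{\mathcal A}e$ spans an extreme ray of $M_{\mathcal A}\mathcal K$, we obtain $M_{\mathcal A}\ell=t\,M_{\mathcal A}e$ for some $t$. We have $t\neq0$ because $D_{\mathcal D}\ell\ne0$. The active rows of $C$ vanish at $\ell$, and therefore at $e$.

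If $\delta=0$, every edge thus satisfies $C_{\mathcal B}e=0$ or $D_{\mathcal B}e=0$, and is feasible. □

**Proof of Proposition 3.** Vertices of faces of $\mathcal P$ are vertices of $\mathcal P$, and all vertices of $\mathcal P_S$ are feasible. So both procedures record only feasible edges with a negative value. Suppose $e^*$ is a best feasible edge and $g^\top e^*<0$.

When branching splits a face, every feasible edge in that face belongs to one of the two subfaces. Hence $e^*$ lies in a leaf of the tree. This leaf is not discarded, and the edge recorded there is at least as good as $e^*$.

Every branching index is violated by an edge, and is therefore one of the $\kappa$ pairs. No index occurs twice on a path from the root. The tree thus has at most $2^{\kappa+1}-1$ nodes, and only one if $\kappa=0$.

For listing, let $S=\{i\in\mathcal B\mid D_ie^*>0\}$. Feasibility gives $e^*\in\mathcal P_S$. By Lemma 2, either $|S|\le\delta$ or $e^*\in\mathcal P_{\mathcal B}$. So listing also finds a best edge. It solves at most

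$$1+\sum_{j=0}^{\delta}\binom rj\le2(r+1)^\delta$$

linear programs.

If branching finishes within its budget, at most $2\min\{2^\kappa,(r+1)^\delta\}$ programs are solved. Otherwise $(r+1)^\delta<2^\kappa$, and the total is at most $4(r+1)^\delta$. □

**Proof of Proposition 4.** For statement 1 we use the following result of [7]. Given a digraph and four distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

Add new arcs $(t_1,s_2)$ and $(t_2,s_1)$. Let $\Omega$ be the set of nonnegative circulations whose flows on the two new arcs are complementary. The edges at the origin are the normalized simple directed cycles. Such a cycle contains both new arcs exactly if it consists of these arcs and two paths as required. So the paths exist if and only if $\kappa(0)=1$.

For statement 2 we use the multicoloured clique problem. Given a graph whose node set $V$ is partitioned into nonempty classes $V_1,\dots,V_k$, it asks for a clique with one node in each class. Under the exponential time hypothesis it cannot be solved in time $\varphi(k)|V|^{o(k)}$ for any computable $\varphi$ [3, Chapter 14].

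Consider the minimization of $-t$ over $(t,x,y)\in\mathbb R\times\mathbb R^V\times\mathbb R^V$ subject to

$$\begin{aligned}
&x\ge0,\qquad x_i+x_j\le t\quad(i\ne j\text{ nonadjacent}),\\
&\sum_{i\in V_l}y_i=t\quad(l=1,\dots,k),\qquad\min\{t-x_i,\ y_i\}=0\quad(i\in V).
\end{aligned}$$

The constraints are homogeneous, so the origin fails to be B-stationary exactly if there is a feasible point with $t=1$. At such a point each class contains a node $i$ with $y_i>0$, and hence with $x_i=1$. These nodes are pairwise adjacent. Conversely, the incidence vector of a multicoloured clique, used for both $x$ and $y$, gives such a point.

At the origin, $\mathcal L_0$ is given by $x=0$, $t=0$ and $\sum_{i\in V_l}y_i=0$ for all $l$. Therefore $\delta(0)=k$, and the claim follows. □

**Proof of Proposition 5.** We first check that step (1b) is possible. If $Q$ is not positive semidefinite on $\mathcal L$, take $s\in\mathcal L$ with $s^\top Qs<0$ and $\nabla f(z^k)^\top s\le0$. If it is positive semidefinite there and no minimizer exists, there is $s\in\mathcal L$ with $s^\top Qs=0$ and $\nabla f(z^k)^\top s<0$.

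In all cases $s\in\mathcal T(z^k)$, and $f$ decreases strictly along $s$ up to the step size $\alpha_{\max}$. The ratio test involves only positive slacks, so $\alpha>0$. Each pair has a member that is active at $z^k$ and constant along $s$, and the ratio test preserves the inequalities. This proves statement 1, and shows that a report of unboundedness is correct.

If the method stops in step (2a), then $\nabla f(z^k)$ is orthogonal to $\mathcal L$. By Proposition 3 it has a nonnegative product with every feasible edge. By Lemma 1, $z^k$ is B-stationary.

To prove finiteness, consider a step taken in step 1. It leaves all active constraints active, so $\mathcal L(z^{k+1})\subseteq\mathcal L(z^k)$. If the step reaches the minimizer $\zeta$, then $z^{k+1}$ is critical. Otherwise a row with $M_js\neq0$ becomes active, and the dimension of $\mathcal L$ drops. Hence step 1 is executed at most $n$ times in succession.

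Next, let $z$ and $z'$ be critical points with the same active set. Then $z'-z\in\mathcal L(z)=\mathcal L(z')$, and

$$f(z')-f(z)=\tfrac12\big(\nabla f(z)+\nabla f(z')\big)^\top(z'-z)=0 .$$

Since $f$ decreases strictly, step 2 is executed at most once for each active set. This proves statement 2. Statements 3 and 4 follow from Proposition 3 and Lemma 1. □

**Proof of Proposition 6.**

1. Fix the sets of active rows of $A$, $C$ and $D$; there are finitely many choices. The equations $Bz=b$ and the active constraints from $A$ and $C$ define an affine space $X$, which does not depend on $d$. If $X$ is nonempty, it is parallel to $\mathcal L_0$. A feasible point with these active sets satisfies $d_{\mathcal D}=D_{\mathcal D}z\in D_{\mathcal D}X$. This confines $d$ to an affine subspace of codimension $\delta(z)$.

2. The sets $\mathcal K$, $\mathcal L$ and $\mathcal L^\perp$ are products over the blocks. A point of $\mathcal P$ with nonzero components in several blocks is a proper convex combination of its normalized block components. An edge is therefore supported on one block, and cannot make both $C_i$ and $D_i$ positive.

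3. For each of the finitely many active sets $\mathcal A$ that occur in $\Omega$, let $X_{\mathcal A}=\{z\mid Bz=b,\ \sigma_{\mathcal A}(z)=0\}$. This affine space is parallel to the corresponding $\mathcal L$. A vector $\theta$ that is not regular is a critical value of the restriction of $\Phi$ to some $X_{\mathcal A}$. By Sard's theorem, these values form a null set. For affine $\Phi$, the critical values of each restriction form an empty set or a proper affine subspace.

4. The added equations replace $\mathcal K$ by $\mathcal K\cap\ker\Phi'$. By (3), for every $s\in\mathcal K$ there is $\ell\in\mathcal L$ with $\Phi'(s+\ell)=0$. Hence $M_{\mathcal A}(\mathcal K\cap\ker\Phi')=M_{\mathcal A}\mathcal K$. The extreme rays of this cone determine which pairs are violated by edges. □

**Proof of Proposition 7.** The function $\pi(w,\cdot)$ is concave and vanishes at zero. The derivatives of $f$ and $\Phi$ are uniformly continuous on compact sets. Therefore

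$$\psi(w+\alpha s)\le\psi(w)-\alpha\,\pi(w,s)+o(\alpha)\qquad(\alpha\downarrow0), \tag{7}$$

uniformly for $w\in\Omega$ and $s$ in a bounded set. Both kinds of direction lie in $\mathcal T(w)$, so step 3 is finite.

Let $z^*$ be a cluster point. Then $\psi(z^k)$ decreases to $\psi(z^*)$. From now on, $k$ runs through a subsequence along which $z^k\to z^*$. For $z\in\Omega$ write

$$\mathcal F(z)=\{\zeta\mid B\zeta=b,\ \sigma(\zeta)\ge0,\ \sigma_{\mathcal A(z)}(\zeta)=0\}.$$

For large $k$, the threshold $t=\max_{j\in\mathcal A(z^*)}\sigma_j(z^k)$ gives $\mathcal F_t=\mathcal F(z^*)$. The corresponding point $w^k$ is at least as close to $z^k$ as $z^*$ is. Hence $w^k\to z^*$, and $\mathcal A(w^k)=\mathcal A(z^*)$ for large $k$. The cones and edges at $w^k$ are then those at $z^*$.

We shall use the following observation twice. *The method cannot produce, for all large $k$, bounded directions $s^k$ at $w^k$ with $\pi(w^k,s^k)\ge\epsilon>0$.* Indeed, $s^k\in\mathcal T(z^*)$, and the inactive slacks at $w^k$ are bounded away from zero. So $w^k+\alpha s^k\in\Omega$ for all $\alpha$ in a fixed interval $[0,\bar\alpha]$ with $\bar\alpha>0$. By (7), the accepted step sizes are bounded away from zero. Hence $\psi(z^{k+1})\le\psi(w^k)-\epsilon'$ for some fixed $\epsilon'>0$. This contradicts $\psi(w^k)\to\psi(z^*)\le\psi(z^{k+1})$.

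The first consequence is

$$\pi(z^*,s)\le0\quad\text{whenever }z^*+s\in\mathcal F(z^*). \tag{8}$$

For if (8) failed for some $s$, the value of the program in step (2a) would be at least $\pi(w^k,z^*+s-w^k)$, which tends to $\pi(z^*,s)>0$. The solutions of that program are bounded because $\Omega$ is, so the observation would be contradicted.

*Statement 1.* Let $\Phi(z^*)=\theta$. By (3), $J(w^k)$ is defined for large $k$ and converges to $J=J(z^*)$. Put $g^*=J^\top\nabla f(z^*)$.

For $\ell\in\mathcal L(z^*)$, the vector $J\ell$ lies in $\mathcal L(z^*)\cap\ker\Phi'(z^*)$. Applying (8) to small positive and negative multiples of $J\ell$ gives $g^{*\top}\ell=0$.

Suppose that $g^{*\top}e<0$ for a feasible edge $e$, and let $g^k=J(w^k)^\top\nabla f(w^k)$. By Proposition 3, for large $k$ the edge test at $w^k$ returns an edge $e^k$ with

$$g^{k\top}e^k\le g^{k\top}e\le\tfrac12\,g^{*\top}e .$$

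There are finitely many edges, so the directions $s^k=J(w^k)e^k$ are bounded. Moreover $\pi(w^k,s^k)=-g^{k\top}e^k$. This contradicts the observation.

By Lemma 1, $g^{*\top}s\ge0$ on $\operatorname{conv}\mathcal T(z^*)$. If $\Phi'(z^*)s=0$, then $Js=s$ and $g^{*\top}s=\nabla f(z^*)^\top s$. Thus $z^*$ is B-stationary, and it is strongly stationary if $\kappa(z^*)=0$.

*Statement 2.* We claim that there are $\epsilon_0,\gamma>0$ with the following property. For every $z\in\Omega$ with $\|\Phi(z)-\theta\|_1\le\epsilon_0$ there is $s$ such that

$$z+s\in\mathcal F(z),\qquad\Phi'(z)s=\theta-\Phi(z),\qquad\|s\|\le\gamma\|\Phi(z)-\theta\|_1. \tag{9}$$

If not, there are points $y^i\in\Omega$ with $\|\Phi(y^i)-\theta\|_1\le1/i$ at which (9) has no solution for $\gamma=i$. We may assume that $y^i\to\bar y$, and then $\Phi(\bar y)=\theta$.

By (3), for large $i$ the restrictions of $\Phi'(y^i)$ to $\mathcal L(\bar y)$ have uniformly bounded right inverses $R_i$. Put $s^i=R_i(\theta-\Phi(y^i))$. This vector tends to zero and does not change the slacks in $\mathcal A(\bar y)$. For large $i$ we have $\mathcal A(y^i)\subseteq\mathcal A(\bar y)$, and the slacks outside $\mathcal A(\bar y)$ remain positive at $y^i+s^i$. Hence $s^i$ satisfies (9) at $y^i$ with a constant independent of $i$. This contradiction proves the claim.

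Now set

$$\rho_0=\max\Big\{\gamma\max_\Omega\|\nabla f\|,\ \big(\max_\Omega f-\min_\Omega f\big)/\epsilon_0\Big\}.$$

Let $\rho>\rho_0$ and $\Phi(z^0)=\theta$. From $\psi(z^*)\le\psi(z^0)=f(z^0)$ we obtain $\|\Phi(z^*)-\theta\|_1\le\epsilon_0$. The vector $s$ given by (9) at $z^*$ satisfies

$$\pi(z^*,s)\ge\big(\rho-\gamma\|\nabla f(z^*)\|\big)\,\|\Phi(z^*)-\theta\|_1 .$$

Together with (8), this gives $\Phi(z^*)=\theta$.

*Statement 3.* There are at most $N$ thresholds. Each needs one linear program for the nearest point, one for step (2a), and, by Proposition 3, one for the edge test. Strong stationarity was shown above. □

**Proof of Proposition 8.** For statement 1, let $\Omega$ be defined by (1), the side constraints and $\min\{\xi,\eta\}=0$. These constraints are separated, with blocks $(h,T)$, $(v,u)$, $\xi$ and $\eta$. The other equations in (5) have the form $\Phi(z)=\theta$ with affine $\Phi$ and $\theta=(\alpha,l)$. Statements 2 to 4 of Proposition 6 give $\kappa=0$ at every feasible point for all $\theta$ outside finitely many hyperplanes. Now apply Proposition 5.

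For statement 2, let $\Omega$ be defined by (1) and the side constraints, and put $\Phi_a(z)=v_a/\tau_a(\Delta h)$ and $\theta=\alpha$. By Proposition 6, $\kappa=0$ on $\Omega$ and almost every $\alpha$ is regular. Now apply Proposition 7. □

## References

[1] M. Benko and H. Gfrerer, "New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints," *Optimization* **67**, 1-23 (2018).

[2] C. Buchheim and L.T. Duer, "Parameterized complexity of bilevel linear optimization," arXiv:2612.28938 (2026).

[3] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, *Parameterized Algorithms*, Springer 2015.

[4] S. Dempe and J. Dutta, "Is bilevel programming a special case of a mathematical program with complementarity constraints?" *Mathematical Programming* **131**, 37-48 (2012).

[5] H. Fang, S. Leyffer, and T. Munson, "A pivoting algorithm for linear programming with linear complementarity constraints," *Optimization Methods and Software* **27**, 89-114 (2012).

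[6] M.L. Flegel and C. Kanzow, "On the Guignard constraint qualification for mathematical programs with equilibrium constraints," *Optimization* **54**, 517-534 (2005).

[7] S. Fortune, J. Hopcroft, and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoretical Computer Science* **10**, 111-121 (1980).

[8] M. Fukushima and P. Tseng, "An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints," *SIAM Journal on Optimization* **12**, 724-739 (2002); erratum **17**, 1253-1257 (2007).

[9] H. Gfrerer, "Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints," *SIAM Journal on Optimization* **24**, 898-931 (2014).

[10] H. Gfrerer and J.V. Outrata, "On computation of generalized derivatives of the normal-cone mapping and their applications," *Mathematics of Operations Research* **41**, 1535-1556 (2016).

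[11] G. Giallombardo and D. Ralph, "Multiplier convergence in trust-region methods with application to convergence of decomposition methods for MPECs," *Mathematical Programming* **112**, 335-369 (2008).

[12] F.J. Gould and J.W. Tolle, "A necessary and sufficient qualification for constrained optimization," *SIAM Journal on Applied Mathematics* **20**, 164-172 (1971).

[13] Z. Hu, X. Liu, S. Zeng, and J. Zhang, "Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints," arXiv:2609.29888 (2026).

[14] A. Nurkanović and S. Leyffer, "A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints," arXiv:2501.13835 (2025).

[15] G. Olikier, K.A. Gallivan, and P.-A. Absil, "An apocalypse-free first-order low-rank optimization algorithm," preprint (2022).

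[16] J.-S. Pang and M. Fukushima, "Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints," *Computational Optimization and Applications* **13**, 111-136 (1999).

[17] S. Scholtes, "Active set methods for inverse linear complementarity problems," Research Papers in Management Studies 28/1999, Judge Institute of Management Studies, University of Cambridge (1999).

[18] S. Scholtes and M. Stöhr, "How stringent is the linear independence assumption for mathematical programs with complementarity constraints?" *Mathematics of Operations Research* **26**, 851-863 (2001).

[19] L. Vicente, G. Savard, and J. Júdice, "Descent approaches for quadratic bilevel programming," *Journal of Optimization Theory and Applications* **81**, 379-399 (1994).

[20] J.J. Ye, "Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints," *Journal of Mathematical Analysis and Applications* **307**, 350-369 (2005).
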